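# Vectorizing a real low-rank density matrix takes Θ(d^{1/3}) queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The association rules mining algorithm of Yu, Gao, Wang and Wen converts a $d$-dimensional density matrix $\rho$ into the pure state with amplitudes proportional to $\rho_{ij}$, and measures that state. For approximately low-rank $\rho$ and fixed error, the stated cost of the conversion is $O(\sqrt d)$. We determine the optimal dependence on $d$. If $\rho$ is real with purity bounded below by a constant, then $O(d^{1/3})$ queries to a circuit purifying $\rho$ and to its inverse suffice at fixed error. The same holds for complex $\rho$ if the conjugate circuit can also be queried. Conversely, at small fixed error, $\Omega(d^{1/3})$ queries are necessary even to produce one measurement outcome, already for a database with two distinct transactions. For complex states of rank at most $r$, where $2\le r\le d$, one outcome with small error $\epsilon$ costs $\Theta(rd/\epsilon)$ copies. Without conjugate queries it costs $\Theta(\sqrt{rd})$ queries at small fixed error. All bounds count queries or copies, not gates.

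***Introduction.—*** Many quantum algorithms for data analysis store a matrix in a quantum state. The algorithm for linear equations [1] keeps its result in amplitudes, while quantum principal component analysis [2] keeps a covariance matrix in a density matrix. The second encoding is often easier to produce, but a computational-basis measurement shows only its diagonal.

Yu, Gao, Wang and Wen [3] met this difficulty in association rules mining, where the supports of pairs of items are proportional to the off-diagonal entries of a density matrix $\rho$. Their pure-state-based tomography prepares

$$|\psi_\rho\rangle=\frac{1}{\|\rho\|_F}\sum_{i,j=1}^d\rho_{ij}|i\rangle|j\rangle$$

and measures it. The preparation applies $\rho$ to half of a maximally entangled state, followed by amplitude amplification [4]. For approximately low-rank $\rho$ and fixed error, their estimate is $O(\sqrt d)$ runs of the circuit that generates $\rho$.

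Later results suggest that this is hard to improve. For pure $\rho$, the first register of $|\psi_\rho\rangle$ holds $\rho$, and recovering a pure state from a block-encoding takes $\Omega(\sqrt d)$ queries [5]. For a normalized projector of rank $r\le d/2$, the second register holds $\rho^T$, and transposition takes $\Theta(rd/\epsilon)$ copies [6]. The same obstacle affects canonical purification [7]. In particular, for complex states the $\sqrt d$ estimate has to be read as a count of queries to a circuit. These results do not settle the problem when such a circuit is given and $\rho$ is nonnegative, as in [3]. Nor do they apply to an algorithm that produces the measurement outcome without preparing the state.

In this letter we show that $\sqrt d$ can be lowered to $d^{1/3}$ for real states of constant purity, and no further. For complex states without conjugate queries, $\sqrt d$ is optimal. Both lower bounds hold, at small fixed error, for producing a single outcome. As a by-product, we raise the $\Omega(d^{1/4})$ bound of Tang, Wright and Zhandry for reality testing without conjugate queries [8] to the tight $\Theta(d^{1/3})$.

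Our algorithm balances stored samples against amplification, as in collision finding [9]. Its central operator is related to optimal cloning [10] and port-based teleportation [11]. The cube-root lower bound follows the idea of recording queries in a Fourier basis [12]. Cube-root bounds with state access are known for other tasks, including approximate counting [13] and sampling the collision distribution of a Haar-random pure state [14].

***Review of the problem.—*** For a matrix $M$, write $|M\rangle=\sum M_{ia}|i\rangle|a\rangle$. Its norm is the Frobenius norm $\|M\|_F$. A *query* is a use of $U$ or $U^\dagger$, where $U$ acts on $\mathbb C^d\otimes\mathbb C^N$ and maps a fixed basis state $|\bot\rangle$ to a purification $|X\rangle$ of $\rho=XX^\dagger$. An algorithm knows $d$ and $N$ and must work for every such $U$. Its cost is the worst case over $N$. A *conjugate query* is a use of $\bar U$ or $U^T$.

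*Preparing* with error $\epsilon$ means producing a state within trace distance $\epsilon$ of $|\psi_\rho\rangle$. *Sampling* with error $\epsilon$ means producing a pair $(i,j)$ whose law is within total variation distance $\epsilon$ of $|\rho_{ij}|^2/\operatorname{tr}\rho^2$. Preparing implies sampling. Sampling can be much easier: for a pure state it suffices to measure two copies.

We use four known tools.

(a) One call to $U$ and one to $U^\dagger$ give a block-encoding of $\rho$, that is, a unitary having $\rho$ as a specified block [15].

(b) Let $g$ be a real polynomial of degree $n$ with $|g|\le1$ on $[-1,1]$. If $g$ is odd, then $n$ uses of a block-encoding of $Y$ and its inverse give a block-encoding of $g(Y)$, where $g$ acts on singular values. The same holds for even $g$ and positive semidefinite $Y$ [15].

(c) If a circuit has a flagged success branch of norm at least $a$, then $O(a^{-1}\log(1/\epsilon))$ uses of it and its inverse produce the normalized branch, except with probability $\epsilon$ [4].

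(d) A fixed channel maps $n$ copies of any $\rho$ of rank at most $r$ to $n$ copies of one random purification in $\mathbb C^d\otimes\mathbb C^r$. Moreover, for $N\ge2d$, the output of a $q$-query algorithm, averaged over a suitable distribution of valid $U$, can be simulated to trace distance $\delta$ from $O(q^2/\delta)$ copies of $\rho$. These are Lemma 2.11 and Theorem 1.5 of [8].

Applying (a) to a maximally entangled state and then using (c) prepares $|\psi_\rho\rangle$ with $O(\sqrt{\kappa d}\log(1/\epsilon))$ queries whenever $\operatorname{tr}\rho^2\ge1/\kappa$. We call this version of the procedure of [3] the *direct method*.

***Quantum algorithm.—*** The faster method needs no bound on the rank.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $\operatorname{tr}\rho^2\ge1/\kappa$. Suppose that $\rho$ is real or that conjugate queries are allowed. Then $|\psi_\rho\rangle$ can be prepared with error $\epsilon$ using*

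$$O\big(d^{1/3}\kappa^{7/6}\epsilon^{-4/3}\operatorname{polylog}(\kappa/\epsilon)\big)$$

*queries. If every nonzero eigenvalue of $\rho$ is at least $1/\kappa$, the factor $\epsilon^{-4/3}$ can be dropped.*

*Proof.* Applying the matrix $\bar X$ to the second register of $|X\rangle$ gives $|XX^\dagger\rangle=|\rho\rangle$. We implement $\bar X$ by absorbing that register into a reservoir of copies of $|X\rangle$.

In steps 1–3, let $1\le k\le d/4$. Let $F$ be a Hermitian matrix on $\mathbb C^d$ with $\|F\|\le1$ and $\operatorname{tr}F^2\le k$, block-encoded with $O(\tau)$ queries.

1\. *The absorbing operator.* Let $\mathcal S_k$ be the symmetric subspace of $k$ copies of $\mathbb C^d\otimes\mathbb C^N$, and let $c^\dagger_{ia}$ be the bosonic creation operators. Define

$$B=\sum_{i,a}c^\dagger_{ia}\otimes|i\rangle\langle a|:\ \mathcal S_{k-1}\otimes\mathbb C^N\to\mathcal S_k\otimes\mathbb C^d .$$

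Since $c_{ia}|X\rangle^{\otimes k}=\sqrt k\,X_{ia}|X\rangle^{\otimes(k-1)}$, we have

$$\langle X|^{\otimes k}\,FB\,|X\rangle^{\otimes(k-1)}=\sqrt k\,F\bar X, \tag{1}$$

where $F$ acts on the output factor $\mathbb C^d$. The commutation relations give

$$B^\dagger F^2B=\operatorname{tr}F^2+\sum_{j=1}^{k-1}(F^2)^T_j\otimes\mathrm{SWAP}_j. \tag{2}$$

Here $(F^2)^T_j$ acts on the first register of the $j$th copy, and $\mathrm{SWAP}_j$ exchanges the second register of that copy with the input factor $\mathbb C^N$. Hence $\|FB\|^2\le2k$.

Equation (2) also holds with the identity in place of $F$, and then gives $\|B\|^2\le2d$. So $B/\sqrt{2d}$ is a known contraction, which can be block-encoded without queries. Therefore $Y=FB/\sqrt{2d}$ has a block-encoding of cost $O(\tau)$, and $\|Y\|\le\sqrt{k/d}$.

2\. *Amplifying the operator.* Let $\ell$ be the largest odd integer not exceeding $\frac12\sqrt{d/k}$. Then $\ell\ge\frac16\sqrt{d/k}$. The function $t(x)=\sin(\ell\arcsin x)$ is an odd polynomial of degree $\ell$, with $|t(x)|\le\min(1,\ell|x|)$ on $[-1,1]$. The series

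$$h(y)=\ell\sin\frac{\arcsin y}{\ell}=\sum_{j\ge0}\frac{y^{2j+1}}{(2j+1)!}\prod_{i=1}^{j}\big((2i-1)^2-\ell^{-2}\big)$$

has nonnegative coefficients with sum $h(1)\le\pi/2$. Let $h_L$ be its truncation at degree $L$, and put $g=\frac2\pi h_L\circ t$. This polynomial is odd, has degree at most $\ell L$, and is bounded by $1$ on $[-1,1]$.

If $\ell|x|\le1/2$, then $h(t(x))=\ell x$ and $|t(x)|\le1/2$. It follows that

$$\|g(Y)-(2\ell/\pi)Y\|\le2^{-L}.$$

3\. *The circuit.* Prepare $k$ copies of $|X\rangle$. Use (b) to apply $g(Y)$ to the first $k-1$ copies together with the second register of the last. Apply $U^\dagger$ to each of the $k$ resulting reservoir systems. Declare success if the block-encoding succeeds and all $k$ systems are in $|\bot\rangle$. By (1), the success branch is within $2^{-L}$ of

$$\omega\,|\rho F^T\rangle,\qquad \omega=\frac{2\ell}{\pi}\sqrt{\frac{k}{2d}}\ge\frac1{14}. \tag{3}$$

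The cost is $O(k+\tau L\sqrt{d/k})$. The two terms add because the reservoir is not prepared again during step 2.

4\. *Choosing $F$.* Under either hypothesis of the theorem, (a) gives a block-encoding of $\rho^T=\bar\rho$. Take $F=f(\rho^T)$, where $m$ is odd and

$$f(x)=1-\left(\frac{\sin(m\arcsin x)}{mx}\right)^{2p}.$$

This is an even polynomial with $f(0)=0$ and $0\le f\le1$ on $[-1,1]$. We may take $\tau=mp$, and we have $\rho F^T=\rho f(\rho)$. Put $\delta=\epsilon/4$.

In the general case choose $p=1$ and the least odd $m\ge\kappa/\delta^2$. Summing over the nonzero eigenvalues,

$$\|\rho-\rho f(\rho)\|_F^2\le\sum_\lambda\lambda^2\min\{1,(m\lambda)^{-4}\}\le\frac1m\le\delta^2\|\rho\|_F^2 .$$

For $0\le x\le1/m$, the inequality $\sin y\ge y-y^3/6$ gives $f(x)\le(m\arcsin x)^2/3\le mx$. The bound $f(x)\le mx$ is trivial for larger $x$. Thus $\operatorname{tr}F^2\le m$.

If the nonzero eigenvalues are at least $1/\kappa$, choose instead the least odd $m\ge2\kappa$ and $p=\lceil\log_2(1/\delta)\rceil$. Then $1-f(\lambda)\le\delta$ at each of them. Again $\|\rho-\rho f(\rho)\|_F\le\delta\|\rho\|_F$, and $\operatorname{tr}F^2\le\operatorname{rank}\rho\le m$.

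5\. *Balancing the costs.* Set

$$L=\lceil\log_2(14\sqrt\kappa/\delta)\rceil,\qquad k=\lceil(\tau L)^{2/3}d^{1/3}\rceil .$$

If $k\ge\sqrt d/4$, use the direct method. Otherwise $m\le d^{1/4}\le k\le d/4$, so steps 1–3 apply and cost $O(k)$. The success branch is within $2\delta\omega\|\rho\|_F$ of $\omega|\rho\rangle$. It therefore has norm $\Omega(\kappa^{-1/2})$, and after normalization it is within trace distance $2\delta=\epsilon/2$ of $|\psi_\rho\rangle$. Apply (c) with failure probability $\epsilon/2$.

In both cases the total cost is $O(k\sqrt\kappa\log(1/\epsilon))$, which gives the stated bounds. ∎

***Lower bounds.—***

*1. Nonnegative states.* Consider a random database with $d$ items and $d$ transactions. Choose two baskets $\alpha,\beta\in\{0,1\}^d$ and signs $w\in\{\pm1\}^d$, all uniformly and independently. Transaction $b$ is $\alpha$ if $w_b=1$ and $\beta$ otherwise. With $h_l=\alpha_l+\beta_l$ and $g_l=\alpha_l-\beta_l$, the database matrix is

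$$D_{bl}=\tfrac12(h_l+g_lw_b).$$

Let $W$ be its number of ones, and put $|X\rangle=W^{-1/2}\sum_{b,l}D_{bl}|l\rangle|b\rangle$. This is the database state used in [3], and it purifies $\rho=D^TD/W$. If $W=0$, set $|X\rangle=|1\rangle|1\rangle$.

Add a basis vector $|0\rangle$ to the second register, let $|\bot\rangle=|1\rangle|0\rangle$, and take

$$U=I-(|\bot\rangle-|X\rangle)(\langle\bot|-\langle X|). \tag{4}$$

This unitary is real and symmetric, so inverse and conjugate queries add nothing.

**Theorem 2.** *Let an algorithm make $q$ queries to (4) and output two items. Let $P_2$ be the probability that they are distinct and both baskets contain both of them. Let $P_0$ be the probability that they are distinct and neither basket contains both of them. Then*

$$\sqrt{P_2}\le5\sqrt{P_0}+O(q^{3/2}/\sqrt d). \tag{5}$$

*Consequently, for each fixed $\epsilon<1/65$, sampling with error $\epsilon$ takes $\Omega(d^{1/3})$ queries. This holds even with conjugate queries, and even for entrywise nonnegative states of rank two whose nonzero eigenvalues are at least $1/5$.*

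*Proof.* We regard the state of the algorithm, with measurements deferred, as a vector-valued function of $(\alpha,\beta,w)$ with the mean-square norm. We show that it stays near a subspace on which (5) holds with no error term.

1\. *The subspace.* The functions

$$\phi_0=1,\quad\phi_1=\sqrt2\,(h_l-1),\quad\phi_2=\sqrt2\,g_l,\quad\phi_3=(2\alpha_l-1)(2\beta_l-1)$$

form an orthonormal basis for functions of item $l$. So the products

$$\prod_l\phi_{s_l}(l)\prod_{b\in T}w_b,\qquad s\in\{0,1,2,3\}^d,\quad T\subseteq[d],$$

form an orthonormal basis for functions of the database. The *weight* of a product is the larger of $|T|$ and $|\{l:s_l\ne0\}|$. Call a product *regular* if no $s_l$ equals $3$ and

$$|T|=|\{l:s_l=2\}|. \tag{6}$$

Let $\Pi$ project onto the regular products, let $\Pi_k$ project onto those of weight at most $k$, and put $Q=I-\Pi$. These projectors commute with all operations of the algorithm other than queries.

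2\. *One database entry.* Let $E_{bl}$ project onto the products with $s_l\neq0$ or $b\in T$. Multiplication by

$$D_{bl}=\frac12+\frac{\phi_1(l)+\phi_2(l)w_b}{2\sqrt2}$$

is a Hermitian contraction that raises the weight by at most one.

If a regular product has $s_l=0$ and $b\notin T$, all three terms send it to regular products. Next, apply $D_{bl}$ to any regular product and keep only the components with $s_l=0$ and $b\notin T$. Such a component arises by changing nothing, by deleting $\phi_1(l)$, or by deleting both $\phi_2(l)$ and $w_b$. So it is regular. These two observations say that

$$QD_{bl}\Pi=QD_{bl}E_{bl}\Pi=E_{bl}QD_{bl}\Pi. \tag{7}$$

3\. *One query.* Let $|x\rangle=\frac{\sqrt2}{d}\sum D_{bl}|l\rangle|b\rangle$, and let $Z$ be the map $f\mapsto f\otimes|x\rangle$. A product of weight at most $k$ lies in the range of at most $2kd$ of the $E_{bl}$. For $f=\Pi_kf$, the first equality in (7) gives

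$$\|QZf\|^2\le\frac2{d^2}\sum_{b,l}\|E_{bl}f\|^2\le\frac{4k}d\|f\|^2. \tag{8}$$

For the adjoint, write $f_{bl}$ for the $|l\rangle|b\rangle$ component of $f=\Pi_kf$. The second equality in (7) gives

$$QZ^\dagger f=\frac{\sqrt2}d\sum_{b,l}E_{bl}QD_{bl}f_{bl}.$$

Each basis product occurs in at most $2(k+1)d$ summands. By Cauchy–Schwarz,

$$\|QZ^\dagger f\|^2\le\frac{4(k+1)}d\|f\|^2. \tag{9}$$

We must also account for normalization. For every database,

$$\big\||X\rangle-|x\rangle\big\|\le\big|\langle x|x\rangle-1\big|\le\frac1d\Big|\sum_l\phi_1(l)\Big|+\frac1d\Big|\sum_l\phi_2(l)\Big|.$$

Let $E_l$ project onto the products with $s_l\ne0$. For $a\in\{1,2\}$ and $f$ of weight at most $k$,

$$\Big\|\sum_l\phi_a(l)E_lf\Big\|\le\sqrt2\sum_l\|E_lf\|\le\sqrt{2kd}\,\|f\|.$$

Each basis product occurs in at most $k+1$ of the terms $\phi_a(l)(I-E_l)f$, so their sum has norm at most $\sqrt{(k+1)d}\,\|f\|$. Replacing $|x\rangle$ by $|X\rangle$ therefore changes $Zf$ and $Z^\dagger f$ by $O(\sqrt{(k+1)/d})\|f\|$.

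Now $U=I-VV^\dagger$, where $Vf=f\otimes(|\bot\rangle-|X\rangle)$ and $\|V\|=\sqrt2$. We have shown that $(I-\Pi_{k+1})V\Pi_k$ and $(I-\Pi_{k+1})V^\dagger\Pi_k$ both have norm $O(\sqrt{(k+1)/d})$. Hence

$$\|(I-\Pi_{k+2})U\Pi_k\|=O\big(\sqrt{(k+1)/d}\big).$$

The initial state is in the range of $\Pi_0$. Summing over the queries, the final state $\Psi$ is within $O(q^{3/2}/\sqrt d)$ of $\Psi'=\Pi_{2q}\Psi$.

4\. *The output.* Fix $i\ne j$ and take the component of $\Psi'$ with output $(i,j)$. Group its terms according to $T$ and the labels $s_l$ with $l\notin\{i,j\}$. Different groups remain orthogonal when the four bits of items $i$ and $j$ are fixed. By (6), the number of 2's among $s_i,s_j$ is constant within each group.

The groups in which this number is zero involve only $\phi_0$ and $\phi_1$ at $i$ and $j$. Their sum is a function $p_{ij}(h_i,h_j)$ that is affine in each argument. Its values are vector-valued functions of the remaining variables. All other groups vanish when $g_i=g_j=0$.

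Put $p=\frac14\bigoplus_{i\ne j}p_{ij}$. Let $A(t,t')$ be the norm of $\Psi'$ on the event that the output items are distinct and have bit pairs $t$ and $t'$. For fixed $i\ne j$, each choice of bit pairs has probability $1/16$. Writing $|t|$ for the sum of the two bits, we get

$$A(t,t')\ge\|p(|t|,|t'|)\|,\qquad A(11,11)=\|p(2,2)\|.$$

Since $p$ is affine in each argument,

$$p(2,2)=4p(1,1)-2p(1,0)-2p(0,1)+p(0,0).$$

Therefore

$$A(11,11)\le4A(10,01)+2A(10,00)+2A(00,01)+A(00,00).$$

The four events on the right are disjoint, and in each of them neither basket contains both items. Cauchy–Schwarz gives the factor $\sqrt{16+4+4+1}=5$. Replacing $\Psi'$ by $\Psi$ proves (5).

5\. *The target distribution.* By the law of large numbers, with probability tending to one $\rho$ has rank two, and its nonzero eigenvalues converge in probability to $3/4$ and $1/4$. The number of baskets containing two given items is binomial with parameters $2$ and $1/4$, and has second moment $5/8$. An exact sampler therefore has

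$$P_2\to\frac{4/16}{5/8}=\frac25,\qquad P_0=0.$$

A sampler with error $\epsilon$ has $P_2\ge2/5-\epsilon-o(1)$ and $P_0\le\epsilon+o(1)$. If $\epsilon<1/65$, then $2/5-\epsilon>25\epsilon$, and (5) forces $q=\Omega(d^{1/3})$. ∎

The two proofs also settle the query complexity of reality testing [8]. Here $\rho=|\psi\rangle\langle\psi|$, and one must decide with success probability $2/3$ whether $R=|\sum_l\psi_l^2|^2$ equals $1$ or is below $1/10$.

**Corollary.** *Without conjugate queries, reality testing takes $\Theta(d^{1/3})$ queries.*

*Proof.* For the upper bound, run steps 1–3 of Theorem 1 with $F=\rho$, $k=\lceil d^{1/3}\rceil$ and a large constant $L$. By (3), the success amplitude is within $2^{-L}$ of $\omega\|\rho\rho^T\|_F=\omega\sqrt R$. A constant number of repetitions decides the problem.

For the lower bound, use (4) with $|X\rangle=d^{-1/2}\sum_le^{\mathrm i\theta}z_l|l\rangle|1\rangle$ and uniform $\theta$. In one ensemble the $z_l$ are independent and uniform in $\{\pm1\}$, so $R=1$. In the other they are independent and uniform in $\{\pm1,\pm\mathrm i\}$, so $\mathbb ER=1/d$.

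Expand functions in characters of $(\theta,z)$. The weight of a character is the number of $z_l$ on which it depends. Call the characters $\chi_S=\prod_{l\in S}(e^{\mathrm i\theta}z_l)$ regular. Multiplication by $e^{\mathrm i\theta}z_l$ sends $\chi_S$ to $\chi_{S\cup\{l\}}$ if $l\notin S$, and otherwise to an irregular character. Its adjoint sends $\chi_S$ to $\chi_{S\setminus\{l\}}$ if $l\in S$, and otherwise to an irregular character depending on $z_l$.

The counting in (8) and (9) now bounds $\|QV\Pi_k\|$ and $\|QV^\dagger\Pi_k\|$ by $\sqrt{(k+1)/d}$. Replacing every query by the contraction $I-\Pi V\Pi V^\dagger\Pi$ thus changes the final state by $O(q^{3/2}/\sqrt d)$. In the basis $\chi_S$, this contraction is the same for both ensembles. Their acceptance probabilities therefore differ by $O(q^{3/2}/\sqrt d)$, whereas a tester needs a difference of $1/3-o(1)$. ∎

*2. Complex states.* We now show that Theorem 1 fails if $\rho$ is complex and conjugate queries are unavailable. For preparing, this already follows from [6] and (d). The new point is that a single classical outcome is just as expensive, as soon as rank two is allowed.

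**Theorem 3.** *There is a constant $\epsilon_0>0$ such that the following holds for $2\le r\le d$ and $0<\epsilon\le\epsilon_0$. On complex states of rank at most $r$, preparing and sampling with error $\epsilon$ both take $\Theta(rd/\epsilon)$ copies. For fixed $\epsilon$ and without conjugate queries, both take $\Theta(\sqrt{rd})$ queries.*

*Proof.* A correct sampler almost never selects an entry close to zero. We show that, with too few copies, the value of the selected entry contains Gaussian noise that the sampler cannot control.

1\. *The instance.* Put $m=\lfloor r/2\rfloor$, and let $b$ be the largest multiple of $m$ with $2b\le d$. Then $b\ge d/4$. Let $J$ be a $b\times m$ matrix whose $i$th row is the unit vector $e_{a(i)}$, with each unit vector used $b/m$ times. Let $G$ and $H$ be independent $b\times m$ matrices of standard complex Gaussians.

For a large constant $K$, fixed below, put $\epsilon_0=1/(2K)$. Assume in steps 1–4 only that $\gamma=K\epsilon\le1$, and set $\eta^2=\gamma/m$. Padding with zero rows, let

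$$X=\begin{pmatrix}J&\eta G\\ \eta H&J\end{pmatrix},\qquad\rho=\frac{XX^\dagger}{\|X\|_F^2}.$$

The $(i,j)$ entry of the upper right block of $XX^\dagger$ is $\sqrt2\,\eta\,\xi_{ij}$, where

$$\xi_{ij}=\big(G_{i,a(j)}+\bar H_{j,a(i)}\big)/\sqrt2$$

is a standard complex Gaussian.

2\. *The target distribution.* The diagonal blocks give $\|XX^\dagger\|_F^2\ge2\|JJ^T\|_F^2=2b^2/m$. The triangle inequality for the Schatten 4-norm, together with $\mathbb E\|GG^\dagger\|_F^2=bm(b+m)$, gives $\mathbb E\|XX^\dagger\|_F^2\le48b^2/m$.

Let $\mu_*$ be the law of the selected $\xi_{ij}$ for an exact sampler, averaged over $X$ and restricted to outputs in the upper right block. For $0<\delta\le1$,

$$\mu_*(\mathbb C)\le\gamma,\qquad\mu_*(|\xi|\le\delta)\le\gamma\delta^4,\qquad\mu_*(|\xi|\le1)\ge\gamma/4000. \tag{10}$$

The first two bounds use the lower bound on $\|XX^\dagger\|_F^2$. For the third, fix $(i,j)$. By Markov's inequality, the events $\frac12\le|\xi_{ij}|^2\le1$ and $\|XX^\dagger\|_F^2\le480b^2/m$ hold together with probability at least $e^{-1/2}-e^{-1}-0.1>0.13$. When they do, this entry is selected with probability at least $\gamma/(480b^2)$.

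3\. *Coherent states.* Suppose a sampler uses $n\le bm/\gamma$ copies. Supply them from the multimode coherent state with amplitudes $X/\eta$. Its particle number is Poisson with mean $\|X\|_F^2/\eta^2\ge2n$. Given that number, the particles are copies of $|X\rangle/\|X\|_F$. By Chebyshev's inequality there are at least $n$ particles with probability at least $1/2$. Run the sampler in that case, and otherwise output nothing.

For $K\ge8000$, (10) shows that the corresponding law $\mu$ of the selected value satisfies

$$\mu(\mathbb C)\le2\gamma,\qquad\mu(|\xi|\le\delta)\le\gamma(\delta^4+1/K),\qquad\mu(|\xi|\le1)\ge\gamma/16000. \tag{11}$$

4\. *Unavoidable noise.* Each random mode holds a coherent state with standard Gaussian amplitude. It can be produced from $\sum_{k\ge0}2^{-(k+1)/2}|k\rangle|k\rangle$ by heterodyne measurement of a reference mode. Indeed, the outcome $\zeta$ has density $e^{-|\zeta|^2/2}/2\pi$ and leaves the amplitude $\bar\zeta/\sqrt2$. The sampler does not act on the reference modes, so we may measure them after it has output $(i,j)$.

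Heterodyne measurement of a mode with annihilation operator $c$ measures $c+v^\dagger$, where $v$ is a fresh vacuum mode. Thus $\xi_{ij}$ is the outcome of measuring

$$\tfrac12(c_1^\dagger+c_2)+\tfrac12(v_1+v_2^\dagger),$$

where $c_1,c_2$ are the reference modes of $G_{i,a(j)}$ and $H_{j,a(i)}$. Both summands are normal operators, and they act on separate systems in a product state. The second has density $\frac4\pi e^{-4|z|^2}$, whatever the output was. Hence $\mu$ is the convolution of this density with a positive measure $\nu$ of mass at most $2\gamma$.

The noise exceeds $2$ in modulus with probability $e^{-16}$. The last bound in (11) then gives

$$\nu(|z|\le3)\ge\gamma/16000-2\gamma e^{-16}\ge\gamma/20000 .$$

So $\mu(|\xi|\le\delta)\ge C\gamma\delta^2$ for all $\delta\le1$, with $C=e^{-64}/5000$. Taking $\delta^2=C/2$ in (11) gives $C^2/4\le1/K$, which is false for large $K$. Therefore $n>bm/(K\epsilon)=\Omega(rd/\epsilon)$.

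5\. *The matching copy bound.* We use purification followed by pure-state estimation [16, 17]. By (d), assume that we hold $n\ge rd$ copies of a unit vector $|X\rangle\in\mathbb C^d\otimes\mathbb C^r$. The covariant measurement returns a unit vector $|Y\rangle$ with density proportional to $|\langle Y|X\rangle|^{2n}$. We output the normalized state $|YY^\dagger\rangle$.

Up to a scalar, $Y=X+\Delta$, where $\Delta$ has uniform direction orthogonal to $X$. Its squared length is independent of its direction and equals $t/(1-t)$, with $t\sim\mathrm{Beta}(rd-1,n+1)$. Let $\Gamma$ be a standard complex Gaussian $d\times r$ matrix, and let $\Gamma_\perp$ be its projection orthogonal to $X$. The beta moments show that the second and fourth moments of $\Delta$ are those of $\Gamma_\perp$, divided by $n$ and $n(n-1)$ respectively. Since $\Gamma_\perp=\mathbb E[\Gamma\mid\Gamma_\perp]$, Jensen's inequality gives

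$$\mathbb E\|X\Delta^\dagger\|_F^2\le\frac dn,\qquad\mathbb E\|\Delta\Delta^\dagger\|_F^2\le\frac{dr(d+r)}{n(n-1)}\le\frac{4d^2r}{n^2}.$$

Put $S=(X\Delta^\dagger+\Delta X^\dagger+\Delta\Delta^\dagger)/\|\rho\|_F$. Since $\mathbb E\Delta=0$ and $\|\rho\|_F^2\ge1/r$, both $\|\mathbb ES\|_F$ and $\mathbb E\|S\|_F^2$ are $O(rd/n)$.

For any projector $P$, the function $u(M)=\langle M|P|M\rangle/\|M\|_F^2$ takes values in $[0,1]$. Its first two derivatives are bounded by absolute constants on $\|M\|_F\ge1/2$. At $M=\rho/\|\rho\|_F$ we therefore have

$$u(M+S)=u(M)+u'(M)S+O(\|S\|_F^2).$$

This follows from Taylor's theorem when $\|S\|_F\le1/2$, and from boundedness otherwise. Taking expectations and maximizing over $P$ bounds the trace distance by $O(rd/n)$.

6\. *Queries.* By (d), a $q$-query sampler with error at most $\epsilon_0$ gives a sampler with error $1/K$ that uses $O(q^2)$ copies. Step 4 yields $q=\Omega(\sqrt{rd})$. The direct method with $\kappa=r$ attains this at fixed error. ∎

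The results are collected in Table I.

**Table I.** Optimal cost for states of rank at most a fixed $r\ge2$, at sufficiently small fixed error. Each entry holds for both preparing and sampling. The estimate in [3] is $O(d^{1/2})$.

| States | Access | Cost |
|---|---|---|
| Real, or entrywise nonnegative | $U,U^\dagger$ | $\Theta(d^{1/3})$ |
| Complex | $U,U^\dagger,\bar U,U^T$ | $\Theta(d^{1/3})$ |
| Complex | $U,U^\dagger$ | $\Theta(d^{1/2})$ |
| Complex | Copies | $\Theta(d)$ |

***Conclusion.—*** For the nonnegative, approximately low-rank states considered in [3], the conversion step of pure-state-based tomography has query complexity $\Theta(d^{1/3})$ at small fixed error. Sampling the outcome by other means does not lower this cost. Our lower bounds treat the generating circuit as a black box and use dense matrices. They do not restrict mining algorithms that read individual database entries or assume few significant entries. We have not optimized the gate cost of the operator $B$, and the best dependence on $\kappa$ and $\epsilon$ in Theorem 1 remains open.
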